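# Learning In-context $n$-grams: Only Sub-$n$-grams Are Near-stationary for Every Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on in-context $n$-grams pause at the losses of lower-order counting estimators. Varre, Yüce and Flammarion (2025) constructed parameters that represent these estimators and whose gradient nearly vanishes on every task. We prove the converse for their two-layer architecture, with first-layer heads that attend by relative position to the last $n$ tokens. If the per-task gradient is small on average, relative to a fixed power of the parameter norm, then the network is close to a *class-based sub-$n$-gram*. Such an estimator partitions the vocabulary at each lag, finds the past positions whose classes match, and counts what followed. Every estimator of this kind is realized by near-stationary parameters, so the classification is complete. It holds for any number of heads and any prior with a density, with no assumption on the weights or on how they were obtained. It applies to minibatch gradients at finite sequence length and extends to queries and keys computed by deep local networks.

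## 1. Introduction

Transformers often acquire in-context learning in steps, with long plateaus between the appearance of successive circuits (Olsson et al., 2022). In-context $n$-grams give a clean instance. The loss rests near that of the unigram estimator, then near that of the bigram estimator, and so on (Edelman et al., 2024).

Varre et al. (2025) traced these plateaus to the loss landscape. They built transformers that compute sub-$n$-grams and showed that their gradients vanish for long sequences and large weights. The argument works for every prior, including a point mass, so no individual task exerts a first-order force on these parameters.

This is a sufficient condition, checked on hand-made weights. The same architecture can also interpolate between orders, match the wrong lags, mix several lags in one head, or treat different queries by different rules. If these solutions were stationary in the same sense, stationarity would not single out sub-$n$-grams. We therefore ask:

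<p align="center"><i>What must a transformer compute when no task can move it?</i></p>

It must count. Our contributions are the following.

- In Section 3, we give a necessary condition for stationarity. For a broad class of attention heads, three groups of partial derivatives vanish on all tasks only if the head is an exact induction head for some partition of the histories. We also prove a quantitative version.
- In Section 4, we classify the task-independent near-stationary points of the simplified transformer. They are the class-based sub-$n$-grams. Among those that treat all tokens alike, only the contiguous and non-contiguous sub-$n$-grams of Varre et al. remain.
- In the same section, we show that it suffices for the minibatch gradient to be small, or for the population gradient to stay small under slight reweightings of the prior. Stationarity of the population loss for a single prior does not suffice.

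### 1.1 Related Work

**Learning in-context $n$-grams.** Our starting point is Varre et al. (2025), and the constructive half of our classification adapts their argument. Nichani et al. (2024) and Chen et al. (2024) analyze staged training procedures that produce induction heads. Gibson et al. (2026) study the unigram-to-bigram transition in a reduced model. Musat et al. (2026) identify invariant manifolds of training, and Yüksel et al. (2026) analyze the incremental learning of positional patterns. D'Angelo et al. (2026) construct heads that interpolate between $n$-gram orders at finite weight scale. These works describe particular constructions, trajectories or invariant sets. We know of no earlier converse that covers the whole parameter space of an in-context $n$-gram model.

**Classifying stationary points.** Baldi and Hornik (1989) showed that the critical points of a linear network correspond to subsets of principal components. This structure underlies the stage-wise dynamics of Saxe et al. (2014). Our theorem is an analogue for induction heads, with partitions in place of subspaces. Makkuva et al. (2024) classify the critical points of a reduced one-layer transformer on a fixed binary Markov chain, where there is no in-context learning.

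**Related ideas.** Simultaneous stationarity across environments is the condition used in invariant risk minimization (Arjovsky et al., 2019). Class-based $n$-grams are due to Brown et al. (1992). Our argument is in the spirit of classical characterizations of conditional expectations (Douglas, 1965), and its quantitative form uses the Łojasiewicz inequality (Bochnak et al., 1998).

## 2. Problem Setting

**Notation.** The vocabulary is $[S]$, with $S\ge3$, and $n\ge2$. A *history* is a word in $\mathcal H=[S]^{n-1}$ and a *window* is a word in $\mathcal W=[S]^n$. Words are written from oldest to newest token. For a window $w$, let $w^-$ and $w^+$ be its first and last $n-1$ tokens. Standard basis vectors are denoted $e_i$. Constants in $O(\cdot)$ depend only on $S$ and $n$.

### 2.1 In-context $n$-grams Task

A *task* $\tau$ is a table of positive transition probabilities $p_\tau(y\mid h)$, for $h\in\mathcal H$ and $y\in[S]$. To generate a sequence $X_1,X_2,\dots$, we draw $\tau$ from a prior $\mathcal P$ and run the chain from any initial law. We assume that $\mathcal P$ has a density, as Dirichlet priors do.

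Let $\nu_\tau$ and $\pi_\tau$ be the stationary laws of a window and of a history, so that $\nu_\tau(hy)=\pi_\tau(h)p_\tau(y\mid h)$. We usually drop the subscript. The map $\tau\mapsto\nu_\tau$ is a diffeomorphism onto the set $\mathcal N$ of positive laws on $\mathcal W$ under which $w^-$ and $w^+$ have the same distribution. This set is open in its affine hull.

**Definition 2.1 (Counting estimators).** Let $\mathcal C$ be a partition of $\mathcal H$, and let $\mathcal C(h)$ be the class of $h$. The *$\mathcal C$-estimator* returns the empirical law of the past tokens whose history lies in the same class as the current history. If $\mathcal C$ is a product of $n-1$ partitions of $[S]$, one for each lag, we call it a *class-based sub-$n$-gram*.

When each factor has either one block or $S$ blocks, every lag is ignored or matched exactly. These are the sub-$n$-grams of Varre et al., together with the $n$-gram estimator itself.

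### 2.2 Simplified Transformer Architecture

A *head* consists of a query map and a key map $\phi,\psi:\mathcal W\to\mathbb R^d$. Write $W_t$ for the window ending at position $t$. The head predicts $X_{t+1}$ by

$$
\frac{\sum_{i=n}^t \exp\langle\phi(W_t),\psi(W_i)\rangle\,e_{X_i}}{\sum_{i=n}^t \exp\langle\phi(W_t),\psi(W_i)\rangle}. \tag{1}
$$

In the *simplified transformer*, $\phi=Qz$ and $\psi=Kz$, where $z$ concatenates a skip connection and $H$ first-layer heads:

$$
z(w)=\Big(e_{w_n},\ \Big(V_j\sum_{l=0}^{n-1}\operatorname{softmax}(\alpha_j)_l\,e_{w_{n-l}}\Big)_{j=1}^H\Big).
$$

All parameters $\theta=(Q,K,(V_j,\alpha_j)_j)$ are free, with $V_j\in\mathbb R^{S\times S}$ and $\alpha_j\in\mathbb R^n$. This is the model of Varre et al. with two conventions also used by Chen et al. (2024). First-layer logits depend only on the lag within a finite window, and positions without a full window are not used as keys. Length $n$ is the shortest window with which the model can represent the $n$-gram estimator.

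The head is determined by its *kernel*

$$
\kappa(x,\cdot)=\operatorname{softmax}\big(\langle\phi(x),\psi(w)\rangle\big)_{w\in\mathcal W}.
$$

The $\mathcal C$-estimator corresponds to the kernel $\kappa_{\mathcal C}(x,\cdot)$ that is uniform on $\{w:w^-\in\mathcal C(x^+)\}$. We set

$$
\operatorname{dist}(\kappa,\mathcal C)=\max_x\|\kappa(x,\cdot)-\kappa_{\mathcal C}(x,\cdot)\|_1 .
$$

This distance compares the attention mechanisms themselves. On any sequence in which a fraction $f>0$ of the positions match, the two predictions differ by $O(\operatorname{dist}/f)$.

### 2.3 Per-task and Population Losses

On a long sequence from task $\tau$, the prediction at query window $x$ tends to

$$
q(y\mid x)=\frac{\sum_h\kappa(x,hy)\nu(hy)}{\sum_w\kappa(x,w)\nu(w)} .
$$

The per-task and population cross-entropy losses are

$$
L_\tau=-\sum_{x,y}\nu(x)\,p(y\mid x^+)\log q(y\mid x),\qquad L_{\mathcal P}=\mathbb E_{\tau\sim\mathcal P}L_\tau .
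$$

We measure near-stationarity by $\mathbb E_\tau\|\nabla L_\tau\|$. One long training sequence, with the loss averaged over its positions, yields the gradient $\nabla L_\tau$. So this quantity is also the mean size of a stochastic gradient.

## 3. A Necessary Stationarity Condition for Attention Heads

We begin with the derivative of the loss in the attention scores.

**Lemma 3.1.** *If the scores are perturbed in the direction $\sigma(x,w)$, the derivative of $L_\tau$ is*

$$
G[\sigma]=\sum_{x,y}\nu(x)\big(q(y\mid x)-p(y\mid x^+)\big)\,\bar\sigma(x,y), \tag{2}
$$

*where $\bar\sigma(x,y)$ is the average of $\sigma(x,hy)$ over $h$ with weights $\kappa(x,hy)\nu(hy)$.*

*Proof.* The derivative of $\log q(y\mid x)$ is $\bar\sigma(x,y)-\sum_{y'}q(y'\mid x)\bar\sigma(x,y')$. Substitute this into $L_\tau$. ∎

We use three perturbations: adding a token-dependent vector to the keys, rescaling the keys, and adding a constant vector to the queries. Their gradients are

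$$
G_{1,y}=G\big[\phi(x)\mathbf 1\{w_n=y\}\big],\qquad G_2=G\big[\langle\phi(x),\psi(w)\rangle\big],\qquad G_3=G\big[\psi(w)\big].
$$

Let $\mathbf G$ be their concatenation.

Call a head *split* if

$$
\phi(ah)=\xi(a)+\phi^\circ(h),\qquad \psi(hy)=\psi^\circ(h)+k(y)
$$

for some maps $\xi,k$ on tokens and arbitrary maps $\phi^\circ,\psi^\circ$ on histories. Call it *additive* if $\phi$ and $\psi$ are sums of functions of single tokens. The simplified transformer is additive, hence split.

The kernel of a split head factors as $\kappa(x,hy)=A(x,h)B(x,y)$, where $A(x,\cdot)$ and $B(x,\cdot)$ are softmax vectors. The solutions of interest lie at infinity, so we also need to allow hard attention.

**Definition 3.2.** A *generalized split head* consists of split maps $\phi,\psi$ and probability vectors $A(x,\cdot)$ on $\mathcal H$ and $B(x,\cdot)$ on $[S]$ such that, for all arguments,

$$
\begin{aligned}
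A(x,h)&\ge A(x,h')\big(1+\langle\phi(x),\psi^\circ(h)-\psi^\circ(h')\rangle\big),\\
B(x,y)&\ge B(x,y')\big(1+\langle\phi(x),k(y)-k(y')\rangle\big),
\end{aligned}\tag{3}
$$

$$
\|A(x,\cdot)-A(x',\cdot)\|_1\le\max_h|\langle\phi(x)-\phi(x'),\psi^\circ(h)\rangle| . \tag{4}
$$

Its kernel is $A(x,h)B(x,y)$. We define $\mathbf G$ by (2), with weights $A(x,h)\nu(hy)$ in $\bar\sigma$.

Every split head qualifies. Inequality (3) is $e^t\ge1+t$, and (4) says that softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$.

**Proposition 3.3 (Rigidity).** *If a generalized split head has $\mathbf G=0$ on every task, then $\kappa=\kappa_{\mathcal C}$ for a partition $\mathcal C$ of $\mathcal H$. If the head is additive, $\mathcal C$ is a product partition.*

No relation between queries and keys is assumed. The alignment of the current history with the history that precedes the copied token is a consequence of stationarity. The conclusion is also stable.

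**Theorem 3.4.** *There are $N=N(S,n)$ and $M=M(S,n,\mathcal P)$ such that every split head whose queries and keys have norm at most $R$ satisfies*

$$
\min_{\mathcal C}\operatorname{dist}(\kappa,\mathcal C)\le M(1+R)\,\big(\mathbb E_\tau\|\mathbf G\|\big)^{1/N}.
$$

*For additive heads, the minimum may be restricted to product partitions.*

## 4. The Task-independent Landscape of the Simplified Transformer

We first show that all class-based sub-$n$-grams are near-stationary, and then that nothing else is.

### 4.1 Representing Class-based Sub-$n$-grams

Let head $j$ copy the token at lag $j$, and let $Q$ and $K$ encode the class of each token of the relevant history. No head has to be switched off.

**Theorem 4.1.** *Let $H\ge n-1$ and $d>(n-1)S$. For each product partition $\mathcal C$ and each $c\ge1$, there is a parameter $\theta_c$ with $\|\theta_c\|=O(c)$ and $\operatorname{dist}(\kappa_{\theta_c},\mathcal C)=O(ce^{-c})$ such that, for every task,*

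$$
\|\nabla L_\tau(\theta_c)\|=O\Big(c\,\min\Big\{1,\frac{ce^{-c}}{\min_w\nu_\tau(w)}\Big\}\Big).
$$

*Under a Dirichlet prior, $\mathbb E_\tau\|\nabla L_\tau(\theta_c)\|$ decays exponentially in $c$. Unless $\mathcal C$ is the partition into singletons, for almost every $\tau$ the least eigenvalue of $\nabla^2L_\tau(\theta_c)$ stays below a negative constant as $c\to\infty$.*

### 4.2 Near-stationary Points Are Sub-$n$-grams

**Theorem 4.2 (Main theorem).** *There are $N=N(S,n)$ and $M=M(S,n,\mathcal P)$ with the following property. For every number of heads, every dimension $d$ and every parameter $\theta$ of the simplified transformer, there is a product partition $\mathcal C$ with*

$$
\operatorname{dist}(\kappa_\theta,\mathcal C)\le M\,(1+\|\theta\|)\,\big(\mathbb E_{\tau\sim\mathcal P}\|\nabla L_\tau(\theta)\|\big)^{1/N}.
$$

Call a sequence of parameters *near-stationary* if $(1+\|\theta\|)^r\,\mathbb E_\tau\|\nabla L_\tau(\theta)\|\to0$ for every $r$. Under a Dirichlet prior, Theorems 4.1 and 4.2 together say that **the limiting kernels of near-stationary sequences are exactly the class-based sub-$n$-grams**.

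There are $\mathrm{Bell}(S)^{n-1}$ such kernels. The corresponding limits of the loss are the averaged conditional entropies of the next token given the class of its history (Appendix E). If the limiting kernel is invariant under relabeling the vocabulary, so is each factor of $\mathcal C$. Each factor then has one block or $S$ blocks, which leaves one estimator for each of the $2^{n-1}$ sets of lags.

The hypothesis has two other useful forms. Let $\ell_T$ be $1/T$ times the sum of the log-losses of (1) over $t=n,\dots,T$. We omit the at most $S$ terms in which $X_{t+1}\notin\{X_n,\dots,X_t\}$, since these are infinite for every $\theta$.

**Corollary 4.3.** *After enlarging $M$ and $N$, Theorem 4.2 holds with $\mathbb E_\tau\|\nabla L_\tau\|$ replaced by either of the following.*

*(a) $\big(J\,\mathbb E\|g\|^2\big)^{1/2}+T^{-1/2}$, where $g$ is the average of $\nabla\ell_T(\theta)$ over a minibatch of $J$ independent sequences.*

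*(b) $\rho^{-1}\sup_{\mathcal P'}\|\nabla L_{\mathcal P'}(\theta)\|$, where $0<\rho\le1$ and $\mathcal P'$ ranges over the priors with $|d\mathcal P'/d\mathcal P-1|\le\rho$.*

By (a), at a fixed batch size, weights of size $T^{o(1)}$ with minibatch gradient $T^{-\Omega(1)}$ are within $T^{-\Omega(1)}$ of a class-based sub-$n$-gram, whichever optimizer produced them. Away from these estimators, on sufficiently long sequences, the minibatch gradient is at least inverse polynomial in the weight norm. This is consistent with the gradient spikes between plateaus reported by Varre et al. By (b), any other stationary point acquires a gradient under a slight change of the data mixture.

### 4.3 Proof Sketch

The gradient is a rational function of the task, so we may test it on convenient tasks, however unlikely they are under the prior.

On uniform noise, $G_1=0$ forces the attention to ignore the token that it copies. What remains is the matrix $A$. If the query depends only on the current history, $A$ is the transition matrix of a Markov chain on histories.

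Now add a weak dependence to the noise. At first order, $G_1=0$ becomes

$$
\sum_h\phi(h)A(h,h')=\phi(h').
$$

Thus every coordinate of the query is an invariant signed measure of the attention chain that the query itself defines. The recurrent classes of this chain will form the partition. At second order, $G_2=G_3=0$ excludes transient states and forces uniform attention within each class.

The query can also see one token more than the key can match. If it uses this token, the gradient has a pole wherever a history has probability zero. These poles can cancel only if the head is the full $n$-gram estimator.

Finally, generalized split heads form a closed semialgebraic set. The Łojasiewicz inequality therefore turns the exact classification into an error bound.

### 4.4 Extensions and Perspectives

**Towards general transformer architectures.** Theorem 3.4 places no restriction on how $\phi^\circ$ and $\psi^\circ$ are computed. They may come from any number of local layers with content-based attention, MLPs and normalization. It suffices that the three perturbations defining $\mathbf G$ be trainable. The splitting of the keys can also be dropped when the head has an output bias and is nearly uniform on pure noise.

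**Proposition 4.4.** *Let $\psi$ be arbitrary. Let $\phi(x)$ depend only on $x^+$ and have first coordinate $1$. Put $\eta=\max_{x,y}|q(y\mid x)-1/S|$, evaluated on the uniform task. Then the first conclusion of Theorem 3.4 holds with $\mathbb E_\tau\|G_1\|+\eta$ in place of $\mathbb E_\tau\|\mathbf G\|$.*

**A single population gradient is not enough.** Gradients from different tasks can cancel at solutions that store features of the prior in the weights. Write $\nu(ab)$ and $\nu(a)$ for the stationary frequencies of a pair and of a token.

**Proposition 4.5.** *Suppose that $d\ge S$ and that $\mathbb E_\tau[\nu(ab)-\nu(a)\nu(b)]\ne0$ for some $a,b$. Then $L_{\mathcal P}$ has a stationary point whose kernel is not a counting kernel.*

**Limitations.** We classify task-independent stationary points. We do not show that every flat stretch of a training curve is of this kind, nor which points training visits. The constants $M$ and $N$ are not explicit. The proof uses $S\ge3$, one second-layer head with fixed values, and a translation-invariant first layer. Windows longer than $n$ are not covered.

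## 5. Conclusion

For the simplified transformer, stationarity on all tasks characterizes counting estimators and determines the attention mechanism that implements them. The full list contains the known sub-$n$-grams and their class-based versions, and it does not depend on the prior or on the size of the network. It remains open to classify these points for longer windows, and to determine which chains of partitions training follows.

## A. Organization of the Supplementary Material

Appendix B proves Proposition 3.3, and Appendix C deduces Theorems 3.4 and 4.2. Appendix D proves Theorem 4.1. Appendix E proves the consequences and extensions.

We use one elementary estimate several times. For nonzero, nonnegative weight vectors $\mu,\mu'$,

$$
\left|\frac{\sum_i\mu'_i\sigma_i}{\sum_i\mu'_i}-\frac{\sum_i\mu_i\sigma_i}{\sum_i\mu_i}\right|\le2\|\sigma\|_\infty\frac{\|\mu'-\mu\|_1}{\|\mu\|_1}. \tag{5}
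$$

## B. Proof of Proposition 3.3

We call $A(x,\cdot)$ the *row* of $x$. By (3), the vectors $A(x,\cdot)$ and $B(x,\cdot)$ have three properties.

- **(P1)** A weakly larger score receives weakly larger mass. In particular, a zero query has a uniform row.
- **(P2)** Equal positive masses have equal scores.
- **(P3)** Every score in the support strictly exceeds every score outside it.

By (4), equal queries have equal rows.

### B.1 The Attention Ignores the Copied Token

On the uniform task, $q(y\mid x)=B(x,y)$. Hence $G_1=0$ gives $\sum_x\phi(x)(B(x,y)-1/S)=0$ for each $y$. Pairing with $k(y)$ and summing over $y$ yields

$$
\sum_x\sum_{y,y'}\langle\phi(x),k(y)-k(y')\rangle\,\big(B(x,y)-B(x,y')\big)=0 .
$$

By (P1), every term is nonnegative, and a term vanishes only if the two masses agree. So $B(x,\cdot)$ is uniform. By (P2), $\langle v,k(y)\rangle$ does not depend on $y$ for any $v$ in the span $\Phi$ of the queries.

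It follows that, on every task,

$$
q(y\mid x)=\sum_hA_\pi(x,h)\,p(y\mid h),\qquad A_\pi(x,h)=\frac{A(x,h)\pi(h)}{D_x(\pi)}, \tag{6}
$$

where $D_x(\pi)=\sum_hA(x,h)\pi(h)$.

### B.2 Expansion around Independent Tokens

Let $u$ be a positive law on $[S]$, and use the same letter for its products on words. Fix $f:\mathcal H\to\mathbb R$ and a nonzero $\zeta\in\mathbb R^S$ with zero sum. For small $\varepsilon$, consider the task

$$
p(y\mid h)=u(y)+\varepsilon f(h)\zeta(y).
$$

By (6),

$$
q(y\mid x)-p(y\mid x^+)=\varepsilon\zeta(y)\big[(A_\pi f)(x)-f(x^+)\big].
$$

If $\sigma(x,hy)=\sigma_x(h)$ does not depend on $y$, then

$$
\bar\sigma(x,y)=\sum_hA_\pi(x,h)\sigma_x(h)+\frac{\varepsilon\zeta(y)}{q(y\mid x)}\operatorname{Cov}_{A_\pi(x,\cdot)}(f,\sigma_x).
$$

A term of $\bar\sigma$ that does not depend on $y$ contributes nothing to (2). This removes the first term here. By B.1, it also removes $k$ from $G_2$, and from $\langle v,G_3\rangle$ when $v\in\Phi$.

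Divide $G_1$ by $\varepsilon$, divide the other two gradients by $\varepsilon^2$, and let $\varepsilon\to0$. Since $\pi\to u$ and $\sum_y\zeta(y)^2/u(y)>0$, we obtain

$$
\sum_xu(x)\big[(A_uf)(x)-f(x^+)\big]\,\phi(x)=0, \tag{7}
$$

$$
\sum_xu(x)\big[(A_uf)(x)-f(x^+)\big]\operatorname{Cov}_{A_u(x,\cdot)}(f,\sigma_x)=0 . \tag{8}
$$

Equation (8) holds both for $\sigma_x=\langle\phi(x),\psi^\circ\rangle$ and for $\sigma_x=\langle v,\psi^\circ\rangle$ with $v\in\Phi$.

### B.3 Queries That Ignore the Oldest Token

Suppose that $\xi$ is constant. Queries and rows then depend only on $x^+$, so we regard $\phi$ as a function on $\mathcal H$ and $A$ as a stochastic matrix on $\mathcal H$. If $\phi\equiv0$, all rows are uniform and $\mathcal C=\{\mathcal H\}$. Assume $\phi\not\equiv0$, and take $u$ uniform, so that $A_u=A$.

**Recurrent classes.** Equation (7) says that each coordinate of $\phi$ is a left fixed vector of $A$. Such vectors are linear combinations of the stationary laws of the recurrent classes. Hence $\phi$ vanishes on the set $Z$ of transient states, and on each recurrent class $C$,

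$$
\phi(h)=\lambda(h)\,v_C ,
$$

where $\lambda>0$ is the stationary law on $C$ and $v_C\in\Phi$.

Put $r_C=\langle v_C,\psi^\circ\rangle$. Each state of $C$ is in the support of some row from $C$, and no state outside $C$ is. By (P3),

$$
r_C(h)>r_C(h')\qquad\text{for all }h\in C,\ h'\notin C. \tag{9}
$$

**There are no transient states.** Suppose $Z\neq\emptyset$, and apply (8) with $f=\mathbf 1_C$ and $\sigma_x=r_C$. At recurrent states, $Af-f=0$. A transient state has a uniform row. There $Af-f=|C|/|\mathcal H|>0$, and the covariance is positive by (9). The sum in (8) is then positive, a contradiction. So the recurrent classes partition $\mathcal H$.

**The law $\lambda$ is uniform.** Fix $C$, and suppose that $\lambda$ takes distinct values $\lambda_1,\dots,\lambda_r$ on level sets $C_1,\dots,C_r$, with $r\ge2$. Rows agree within each $C_i$. For $f$ supported on $C$, define the linear forms

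$$
U_i(f)=\operatorname{Cov}_{A(h,\cdot)}(f,r_C)\quad(h\in C_i),\qquad Y_i(f)=\sum_{h\in C_i}(Af-f)(h).
$$

Since $Af-f$ vanishes outside $C$, the two versions of (8) read

$$
\sum_iY_iU_i=0,\qquad\sum_i\lambda_iY_iU_i=0 . \tag{10}
$$

By irreducibility, the range of $A-I$ on $\mathbb R^C$ is $\lambda^\perp$. Thus $Y=(Y_i)_i$ maps $\mathbb R^C$ onto the hyperplane $\{t\in\mathbb R^r:\sum_i\lambda_it_i=0\}$.

For $i\ne j$, let $F_{ij}$ be the subspace on which $Y_l=0$ for all $l\notin\{i,j\}$. On $F_{ij}$, equations (10) give $(\lambda_i-\lambda_j)Y_iU_i=0$. The form $Y_i$ is not identically zero there, so $U_i$ vanishes on $F_{ij}$.

For fixed $i$, the spaces $F_{ij}$ contain $\ker Y$, and their images span the hyperplane. They therefore span $\mathbb R^C$, and $U_i\equiv0$.

Taking $f=r_C\mathbf 1_C$ shows that $r_C$ is constant on the support of every row from $C$. By (P1) and (P3), all these rows are uniform on the set of maximizers of $r_C$. Their stationary law is this same uniform law, which contradicts $r\ge2$.

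**Conclusion.** The query is constant on $C$. All rows from $C$ therefore agree, so they equal $\lambda$, which is uniform on $C$. Hence $\kappa=\kappa_{\mathcal C}$ for the partition into recurrent classes. Different classes have different rows, so the classes are exactly the level sets of $\phi$.

### B.4 Queries That Read the Oldest Token

Suppose that $\xi$ is not constant. We show that $A(x,\cdot)=e_{x^+}$ for every $x$, so that $\mathcal C$ is the partition into singletons.

**Isolating a pole.** By (6), the equation $G_{1,y}=0$ reads

$$
\sum_{x,h}\phi(x)\,\nu(x)\,\nu(hy)\left[\frac{A(x,h)}{D_x(\pi)}-\frac{\mathbf 1\{x^+=h\}}{\pi(h)}\right]=0 . \tag{11}
$$

Let $\mathcal D$ be the space of signed measures on $\mathcal W$ whose $w^-$-marginal and $w^+$-marginal both vanish. It contains the vectors

$$
e_{amb}-e_{a'mb}-e_{amb'}+e_{a'mb'},\qquad m\in[S]^{n-2},\quad a,a',b,b'\in[S]. \tag{12}
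$$

Adding a small multiple of $\delta\in\mathcal D$ to $\nu$ keeps it in $\mathcal N$ and preserves $\pi$. Comparing quadratic terms, (11) remains true with $\delta(x)\delta(hy)$ in place of $\nu(x)\nu(hy)$.

Fix $h_0\in\mathcal H$. There is a stationary process in which $h_0$ has probability zero and every other history has positive probability. To construct it, use $S\ge3$ to choose a token $s$ different from the first and last tokens of $h_0$. For $h\ne h_0$, repeat the word $h\,s^{n-1}$ periodically. Every factor of length $n-1$ either equals $h$, begins with $s$, or ends with $s$, so it differs from $h_0$. Now mix over $h$ and over the phase.

Let $\nu^0$ be the window law of this process. For $0<t\le1$, put $\nu^t=(1-t)\nu^0+t\,\mathrm{Unif}\in\mathcal N$, with history marginal $\pi^t$. As $t\to0$, $D_x(\pi^t)$ has a positive limit unless $A(x,\cdot)=e_{h_0}$. Multiply the identity for $\delta$ by $\pi^t(h_0)$ and let $t\to0$. This gives

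$$
\delta(h_0y)\sum_x\phi(x)I_{h_0}(x)\,\delta(x)=0,\qquad I_{h_0}(x)=\mathbf 1\{A(x,\cdot)=e_{h_0}\}-\mathbf 1\{x^+=h_0\}.
$$

By (12), the linear form $\delta\mapsto\delta(h_0y)$ is nonzero on $\mathcal D$. So the second factor vanishes on all of $\mathcal D$.

**Every nonzero query matches exactly.** Fix $m\in[S]^{n-2}$ and tokens $a,a'$ with $\Delta=\xi(a)-\xi(a')\ne0$. Taking $\delta$ from (12) shows that, for each token $s$, the vector

$$
\rho_s=\phi(amb)I_{ms}(amb)-\phi(a'mb)I_{ms}(a'mb) \tag{13}
$$

does not depend on $b$. Call $\{amb,a'mb\}$ *column $b$*, and say that a window *hits $s$* if its row is $e_{ms}$. The two queries in a column differ by $\Delta$.

Suppose $\rho_s=0$, and evaluate (13) at $b=s$. At least one window of column $s$ hits $s$, since otherwise $\rho_s=-\Delta$. If the other window does not, its query is zero and its row is uniform. In either case, column $s$ hits no token $s'\neq s$. Evaluating $\rho_{s'}$ at $b=s$ then gives $\rho_{s'}=0$. Thus either all the $\rho_s$ vanish or none does.

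Suppose none does. Then each column $b$ hits every $s\neq b$. A column has only two windows, so $S=3$ and no column hits its own token. Evaluating (13) at $b=s$ gives $\rho_s=-\Delta$ for all $s$. Now fix a column $b$ and evaluate (13) for the two tokens that it hits. We get $\phi(amb)=-\Delta$ and $\phi(a'mb)=\Delta$. Hence $\Delta=-2\Delta$, a contradiction.

So all the $\rho_s$ vanish. Every $a$ has a partner $a'$ with $\xi(a')\ne\xi(a)$. Therefore each window $x$ satisfies $A(x,\cdot)=e_{x^+}$ or $\phi(x)=0$.

**No query is zero.** Let $Z=\{x:\phi(x)=0\}$ and $Z_h=\{a:ah\in Z\}$. Choose a nonzero query $v$. Its row is a point mass, so $r=\langle v,\psi^\circ\rangle$ is not constant. Point masses contribute no covariance to (8), and $A_u(x,\cdot)=u$ for $x\in Z$. Thus, for all $f$ and all positive $u$,

$$
\operatorname{Cov}_u(f,r)\sum_{x\in Z}u(x)\big(\mathbb E_uf-f(x^+)\big)=0 .
$$

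The first factor is a nonzero linear form in $f$, so the second vanishes identically. Taking $f=e_h$ gives $u(Z_h)=u(Z)$ for every $h$. As $u$ is arbitrary, the set $Z_h$ does not depend on $h$.

If this set contained a token $a$, then $\phi^\circ\equiv-\xi(a)$. For $a'$ with $\xi(a')\ne\xi(a)$, the windows $a'h$ would share one nonzero query while having the different rows $e_h$. This contradicts (4). Hence $Z=\emptyset$.

### B.5 Additive Heads

The one-class partition and the partition into singletons are products. In the remaining case of B.3, (P2) and (P3) show that each class $C$ is the set of maximizers of $r_C$. This function is additive, so $C$ is a box $\prod_lC^{(l)}$.

Write $\phi(h)=\sum_l\phi_l(h_l)$ and fix $h\in C$. Recall that $C$ is a level set of $\phi$. Replacing $h_l$ by $b$ therefore keeps the history in $C$ if and only if $\phi_l(b)=\phi_l(h_l)$. So $C^{(l)}$ is a level set of $\phi_l$, and $\mathcal C$ is the product of the level-set partitions of the maps $\phi_l$. ∎

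## C. From Exact to Approximate Stationarity

We use the following form of the Łojasiewicz inequality, which combines Theorem 2.6.6 and Proposition 2.6.2 of Bochnak et al. (1998).

**Fact C.1.** *Let $F,E$ be continuous semialgebraic functions on a closed semialgebraic set $\Omega$, and suppose that $F(\omega)=0$ implies $E(\omega)=0$. Then there are $M_0>0$ and positive integers $N_1,N_2$ such that $|E(\omega)|^{N_1}\le M_0(1+\|\omega\|)^{N_2}|F(\omega)|$ on $\Omega$.*

### C.1 Proof of Theorem 3.4

Normalize the splitting by $\xi(1)=k(1)=0$. The values of $\xi,\phi^\circ,\psi^\circ,k$ then have norm at most $2R$. They lie in the span of the queries and keys, as do $G_{1,y}$ and $G_3$. We may therefore take $d=2S^n$.

Let $\Omega$ be the set of generalized split heads $\omega=(\xi,\phi^\circ,\psi^\circ,k,A,B)$. For the second assertion, keep only the additive ones. In both cases $\Omega$ is closed and semialgebraic, and the given head is a point of $\Omega$ with norm $O(1+R)$.

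Let $\Lambda(\omega,\nu)$ be the product of all the quantities

$$
\pi(h),\qquad\sum_w\kappa(x,w)\nu(w),\qquad\sum_hA(x,h)\nu(hy).
$$

Each lies in $(0,1]$ on $\Omega\times\mathcal N$. By (2), $\Lambda\mathbf G$ is a polynomial in $(\omega,\nu)$ whose degree is bounded in terms of $S$ and $n$. Fix affine coordinates on $\mathcal N$, and let $F(\omega)$ be the Euclidean norm of the coefficients of $\nu\mapsto\Lambda\mathbf G$. Then $F$ is continuous and semialgebraic.

Because $\mathcal P$ has a density, $P\mapsto\mathbb E_\tau\|P(\nu_\tau)\|$ is a norm on polynomial maps of this degree. Norms on a finite-dimensional space are equivalent, so

$$
F(\omega)\le M_1\,\mathbb E_\tau\|\Lambda\mathbf G\|\le M_1\,\mathbb E_\tau\|\mathbf G\|,\qquad M_1=M_1(S,n,\mathcal P).
$$

Let $E(\omega)=\min_{\mathcal C}\operatorname{dist}(\kappa,\mathcal C)$, where the minimum is over product partitions in the additive case. It is continuous and semialgebraic. By Proposition 3.3, $F=0$ implies $E=0$.

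Apply Fact C.1. Since $E\le2$, both exponents may be replaced by $N=\max(N_1,N_2)$ after changing the constant. Taking $N$-th roots finishes the proof. ∎

### C.2 Proof of Theorem 4.2

Let $Q_0,K_0$ be the blocks of $Q,K$ that read the skip connection. Then

$$
G_{1,y}=(\nabla_{K_0}L_\tau)\,e_y,\qquad G_2=\langle K,\nabla_KL_\tau\rangle,\qquad G_3=(\nabla_{Q_0}L_\tau)\,\mathbf 1 . \tag{14}
$$

Thus $\mathbf G$ is the image of $\nabla L_\tau$ under a linear map of norm $O(1+\|\theta\|)$ that does not depend on $\tau$. Also $R=O((1+\|\theta\|)^2)$.

Theorem 3.4 gives $E^N\le M'(1+\|\theta\|)^{2N+1}\,\mathbb E_\tau\|\nabla L_\tau\|$. Since $E\le2$, the claim follows with exponent $2N+1$. ∎

## D. Construction and Stationarity of the Class-based Solutions

We prove Theorem 4.1.

**Construction.** For $j\le n-1$, set $V_j=I$, and give head $j$ logit $c$ at lag $j$ and logit $0$ elsewhere. Set the parameters of any other heads to zero. Up to an error $O(e^{-c})$, the vector $z(w)$ lists the one-hot codes of the tokens of $w$.

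Let $\chi(h)$ list the one-hot codes of the blocks that contain the tokens of $h$, padded with zeros to dimension $d$. We can choose $Q$ and $K$ to be $\sqrt c$ times zero-one matrices so that

$$
\phi(x)=\sqrt c\,\big(\chi(x^+)+O(e^{-c})\big),\qquad\psi(w)=\sqrt c\,\big(\chi(w^-)+O(e^{-c})\big).
$$

Up to $O(ce^{-c})$, the score is $c$ times the number of lags whose blocks agree. Hence $\operatorname{dist}(\kappa,\mathcal C)=O(ce^{-c})$.

**Gradient.** A unit direction in parameter space induces the score direction

$$
\sigma(x,w)=\langle\dot\phi(x),\psi(w)\rangle+\langle\phi(x),\dot\psi(w)\rangle,\qquad\|\dot\phi\|,\|\dot\psi\|=O(\sqrt c).
$$

In particular $|G[\sigma]|=O(c)$.

Replace $\phi,\psi,\kappa$ by $\sqrt c\,\chi(x^+)$, $\sqrt c\,\chi(w^-)$ and $\kappa_{\mathcal C}$. We have $\sum_h\kappa_{\mathcal C}(x,hy)\nu(hy)\ge\min\nu/S$. So, by (5), this replacement changes $G[\sigma]$ by $O(c^2e^{-c}/\min\nu)$.

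After the replacement, the first term of $\sigma$ is constant on the support of $\kappa_{\mathcal C}(x,\cdot)$ and contributes zero. For the second term, $\bar\sigma(x,y)$ depends on $x$ only through the class $C$ of $x^+$. It also contributes zero, because

$$
\sum_{x:\,x^+\in C}\nu(x)\big(q(y\mid x)-p(y\mid x^+)\big)=0 .
$$

This last cancellation is the conditioning argument of Varre et al. (2025). The gradient bound follows.

Let $p_{\min}$ be the least transition probability. Then $\min\nu\ge p_{\min}^n$. Under a Dirichlet prior, $\mathbb E\,p_{\min}^{-n\gamma}<\infty$ for some $\gamma\in(0,1)$. Using $\min\{1,t\}\le t^\gamma$ gives exponential decay in expectation.

**Curvature.** Suppose that the $l$-th factor of $\mathcal C$ has a block with at least two tokens. Let $b$ be one of them, and put $g(h)=\mathbf 1\{h_l=b\}$. The last rows of $Q$ and $K$ are zero. Set them to $t$ times the basis vectors that read $g(x^+)$ and $g(w^-)$, respectively, from $z$. The scores change by $t^2\sigma$, where $\sigma=g(x^+)g(w^-)+O(e^{-c})$.

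The second derivative at $t=0$ is $2G[\sigma]$. By (2), as $c\to\infty$ it tends to

$$
-2\,\mathbb E_{hy\sim\nu}\Big[\big(\mathbb E[g\mid\mathcal C(h),y]-\mathbb E[g\mid\mathcal C(h)]\big)^2\Big].
$$

This is a nonpositive rational function of $\nu$. It is nonzero when $p(\cdot\mid h)$ is a nonconstant function of $g(h)$. Hence it is negative for almost every task. ∎

## E. Consequences and Extensions

### E.1 Limits of the Loss

Suppose that $\operatorname{dist}(\kappa_\theta,\mathcal C)\to0$. For each task, $L_\tau$ tends to the conditional entropy of $y$ given $\mathcal C(h)$. Eventually all entries of $B$ lie in $[1/(2S),3/(2S)]$, and then $q(y\mid x)\ge p_{\min}/3$ on every task. Under a Dirichlet prior, $\log(1/p_{\min})$ is integrable. Dominated convergence gives the limit of $L_{\mathcal P}$.

### E.2 Proof of Corollary 4.3

**(a)** For a law $\mu$ on $\mathcal W$, consider the average of $\sigma(x,\cdot)$ with weights $\kappa(x,w)\mu(w)$. Let $\Gamma(\mu;x,y)$ be this average minus the same average restricted to $w_n=y$.

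Let $\hat\nu_t$ be the empirical law of $W_n,\dots,W_t$. The derivative of the $t$-th log-loss in direction $\sigma$ is $\Gamma(\hat\nu_t;W_t,X_{t+1})$. The stationary mean of $\Gamma(\nu;W_t,X_{t+1})$ is $G[\sigma]$. We have $|\Gamma|\le2\|\sigma\|_\infty$. For every retained term and every $\kappa$, (5) gives

$$
|\Gamma(\hat\nu_t;x,y)-\Gamma(\nu;x,y)|\le4\|\sigma\|_\infty\frac{\|\hat\nu_t-\nu\|_\infty}{\min\nu}.
$$

Choose a compact set of tasks with positive prior mass. On this set the chains mix geometrically at a uniform rate. The empirical frequencies of words of lengths $n$ and $n+1$ up to time $t$ thus have mean error at most a constant times $t^{-1/2}$. These errors do not depend on $\sigma$.

For unit parameter directions, $\|\sigma\|_\infty=O((1+\|\theta\|)^4)$. Averaging over $t$, and allowing for the bounded number of omitted terms, we obtain

$$
\mathbb E\big[\|\nabla\ell_T-\nabla L_\tau\|\ \big|\ \tau\big]\le M_2(1+\|\theta\|)^4\,T^{-1/2}
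$$

uniformly on the compact set.

Apply Theorem 4.2 to the prior conditioned on this set, and absorb the extra power of $1+\|\theta\|$ by enlarging $N$, as in C.2. Finally, independence gives $J\,\mathbb E\|g\|^2\ge\mathbb E\|\nabla\ell_T\|^2$.

**(b)** Let $\epsilon$ be the supremum. After the dimension reduction of C.1, $\mathbf G$ has $O(1)$ coordinates. Let $\gamma(\tau)$ be one of them. By (14), every admissible prior satisfies $|\mathbb E_{\mathcal P'}\gamma|\le\epsilon'$, where $\epsilon'=O((1+\|\theta\|)\epsilon)$.

Apply this to $\mathcal P$ and to the prior with relative density

$$
1+\tfrac\rho2\big(\operatorname{sign}\gamma-\mathbb E_{\mathcal P}\operatorname{sign}\gamma\big).
$$

Subtracting gives $\mathbb E_{\mathcal P}|\gamma|\le5\epsilon'/\rho$. Sum over the coordinates and conclude as in C.2. ∎

### E.3 Proof of Proposition 4.4

Let $\Omega$ consist of maps $\phi:\mathcal H\to\mathbb R^d$ with first coordinate $1$, arbitrary keys $\psi$, and probability vectors $\kappa(h,\cdot)$ on $\mathcal W$ satisfying

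$$
\|\kappa(h,\cdot)-\kappa(h',\cdot)\|_1\le\max_w|\langle\phi(h)-\phi(h'),\psi(w)\rangle| .
$$

We repeat the argument of C.1 on this closed semialgebraic set. The dimension reduction is applied to all coordinates but the first. Only the first two kinds of factors are needed in $\Lambda$, and we add $\eta$ to $F$. It remains to show that $G_1\equiv0$ and $\eta=0$ imply $\kappa=\kappa_{\mathcal C}$ for some $\mathcal C$.

The function

$$
G_{1,y}=\sum_h\phi(h)\big[\pi(h)q(y\mid h)-\nu(hy)\big]
$$

is homogeneous of degree one in $\nu$, so it vanishes on the cone over $\mathcal N$. Differentiate at the uniform law, in any direction $\delta$ whose two history marginals agree. Since $q=1/S$ at that point,

$$
\sum_w\delta(w)\big(\mathbf 1\{w_n=y\}-\tfrac1S\big)\Theta(w)=0,\qquad\Theta(w)=S\sum_h\phi(h)\kappa(h,w)-\phi(w^-).
$$

The functions orthogonal to all such $\delta$ are those of the form $U(w^+)-U(w^-)$. Subtracting the equations for two tokens $y\ne y'$ therefore gives

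$$
\big(\mathbf 1\{w_n=y\}-\mathbf 1\{w_n=y'\}\big)\Theta(w)=U(w^+)-U(w^-)
$$

for some $U$. Appending a third token leaves $U$ unchanged, and appending it $n-1$ times takes every history to the same one. So $U$ is constant. As $y$ was arbitrary, $\Theta\equiv0$.

Put $A(h,h')=\sum_y\kappa(h,h'y)$. Summing $\Theta(h'y)=0$ over $y$ shows that each coordinate of $\phi$ is a left fixed vector of $A$. The first coordinate shows that $A$ is doubly stochastic. Hence $A$ has no transient states, and its stationary law on each recurrent class $C$ is uniform.

It follows that $\phi$ is constant on $C$, and so is $h\mapsto\kappa(h,\cdot)$. The first coordinate of $\Theta=0$ now gives $\kappa(h,h'y)=1/(S|C|)$ for $h,h'\in C$. ∎

### E.4 Proof of Proposition 4.5

Set to zero all $V_j$ and all blocks of $Q,K$ other than $Q_0,K_0$. The gradients in these parameters, and in the logits $\alpha_j$, then vanish. The score matrix $P=Q_0^\top K_0$ can be any $S\times S$ matrix, and

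$$
L_\tau(P)=-\sum_{a,b}\nu(ab)\log\frac{\nu(b)e^{P_{ab}}}{\sum_{b'}\nu(b')e^{P_{ab'}}}.
$$

Adding a constant to a row of $P$ changes nothing, so restrict to matrices with zero row sums. Each $L_\tau$ is nonnegative and tends to infinity with $\|P\|$. By Fatou's lemma, so does the finite, smooth function $L_{\mathcal P}$. It therefore has a minimizer, which gives a stationary point in all parameters.

The derivative in $P_{ab}$ at $P=0$ is $\mathbb E_\tau[\nu(a)\nu(b)-\nu(ab)]$. By assumption it is nonzero for some $a,b$, so the minimizer is not zero. Its kernel thus depends on the copied token, which no counting kernel does. ∎
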